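# RANDOM STEP SIZES GIVE TSENG'S EXTRAGRADIENT METHOD A LOGARITHMIC ACCELERATION ON MONOTONE LIPSCHITZ EQUATIONS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tseng's method for an unconstrained equation with a monotone $L$-Lipschitz operator, using a forward step size $\eta_k>0$ and a correction step size $\beta_k\ge0$. No anchor, inertia or averaging is used. We construct random step sizes, depending only on $L$ and the number $N$ of iterations, for which the root mean square residual of the last iterate is $O(N^{-1/2}(\ln N)^{-1/10})$ on every solvable problem. Two lower bounds hold in infinite dimension for step sizes with $\eta_k\le1/L+\beta_k$. First, no deterministic schedule fixed in advance improves the worst-case order $N^{-1/2}$. Second, if $L\eta_k$ lies between two fixed powers of $N$, then no rule at all, even one that knows the operator, improves the order $N^{-1/2}(\ln N)^{-5}$.

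*2020 Mathematics Subject Classification:* 47J25, 47H05, 65K15, 90C60.

*Keywords:* Variational inequality problem, Tseng's extragradient method, non-monotone step sizes, random step sizes, lower bounds.

## 1. INTRODUCTION

Saddle point problems, equilibrium models and fixed point problems are commonly solved by methods of extragradient type. Much work on these methods concerns the choice of step sizes. This paper asks how much that choice can achieve by itself.

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $F:\mathcal X\to\mathcal X$. The variational inequality problem is

$$\text{find }u^*\in\mathcal K\text{ such that }\langle F(u^*),y-u^*\rangle\ge0\text{ for all }y\in\mathcal K.\tag{VIP}$$

We treat the case $\mathcal K=\mathcal X$, which is the equation

$$F(u^*)=0.\tag{ME}$$

Taking $F=I-\mathcal Q$ gives the fixed point problem for a nonexpansive mapping $\mathcal Q$ on $\mathcal X$. Tseng's method [14] for (ME), with its two step sizes allowed to differ, is

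$$y_k=u_k-\eta_kF(u_k),\qquad u_{k+1}=y_k+\beta_k\,[F(u_k)-F(y_k)].\tag{1.1}$$

For $\beta_k=\eta_k$ this is Korpelevich's extragradient method [12].

Suppose that $F$ is monotone and $L$-Lipschitz, with a zero within distance $R$ of $u_0$. A suitable constant step size gives $\|F(u_N)\|=O(LR/\sqrt N)$ [4, 6], and this order is exact [5]. An anchor of Halpern type [9] improves it to $O(LR/N)$ [17].

Wairojjana et al. [15] asked for self-adjusting, strongly convergent inertial extragradient methods that avoid Mann and viscosity devices. They proposed two accelerated Tseng algorithms, and in their experiments the one with non-monotone step sizes is faster. They prove strong convergence but no rate. Their iteration still contracts towards the origin, which acts as an anchor, and their step sizes are bounded.

Bounded step sizes cannot improve the order of (1.1). Indeed, for $F(u)=i\lambda u$ on $\mathbb C$, a step multiplies $|u|$ by at least $1-\eta_k\beta_k\lambda^2$, and one can take $\lambda$ of order $N^{-1/2}$.

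In convex minimization, occasional long steps do accelerate gradient descent [1, 7, 8], and random steps do so for separable objectives [2]. For min-max problems, unequal and negative step sizes are studied in [10, 13]. The closest work is that of Wu et al. [16], who accelerate the extragradient method by step sizes alone on biaffine problems. They name the extension to convex-concave problems and general monotone variational inequalities as the most important question left open. These works lead to the following question:

> *Can non-monotone step sizes alone make Tseng's method faster than $N^{-1/2}$ on all monotone Lipschitz equations, and if so, by how much?*

Call the step sizes *admissible* if $\beta_k\ge0$ and $0<\eta_k\le1/L+\beta_k$. This includes every positive choice with $\beta_k=\eta_k$, and every nonnegative correction after a forward step $\eta_k\le1/L$. We prove three statements, with absolute constants $c,C>0$.

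1. **Random step sizes accelerate** (Theorem 3.3). There are admissible random step sizes, depending only on $L$ and $N$, such that on every problem
$$\big(\mathbb E\|F(u_N)\|^2\big)^{1/2}\le \frac{CLR}{\sqrt N\,(\ln N)^{1/10}}.$$
2. **Fixed deterministic step sizes do not** (Theorem 4.4). Every admissible deterministic schedule has $\|F(u_N)\|\ge cLR/\sqrt N$ on some problem.
3. **The exponent $1/2$ cannot be improved** (Theorem 4.5). For $B\ge N$ there is a single problem on which all admissible step sizes with $B^{-1}\le L\eta_k\le B$ satisfy
$$\min_{k\le N}\|F(u_k)\|\ge \frac{cLR}{\sqrt N\,(\ln B)^{5}}.$$

The examples in the last two statements are infinite-dimensional. The third covers self-adaptive rules, random rules and exact line searches within the stated range.

Our schedule places a long step between two copies of a shorter schedule. This pattern comes from the silver step sizes [1] and their compositions [8]. Here the long step is a correction taken at a random time, so that its effect telescopes in expectation. The lower bounds follow a curve of unit vectors, an idea that goes back to examples such as Hundal's [11].

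Section 2 contains preliminaries. Section 3 gives the algorithms and their rate, and Section 4 gives the lower bounds.

## 2. PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $t_+=\max\{t,0\}$. The operator $F$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. In all lemmas and proofs we take $L=1$, which amounts to dividing $F$ by $L$ and multiplying the step sizes by $L$.

**Definition 2.1.** A *step* $(\eta,\beta)$ is one iteration of (1.1), and $y_k$ is its *probe*. A *short step* is the step $(\frac12,\frac12)$. A *schedule* is a finite, possibly random, list of steps.

Let $F$ be monotone and $1$-Lipschitz, and suppose it has a zero. Put
$$J=(I+\tfrac14F)^{-1},\qquad w(z)=F(Jz)=4(z-Jz).$$
The resolvent $J$ is defined everywhere, and $2J-I=I-\frac12w$ is nonexpansive [3, Chapter 23]. For $\omega\ge0$ define
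$$\mathcal Z_\omega=\{z:\|w(z)\|\le\omega\},\qquad d_\omega(x)=\operatorname{dist}(x,\mathcal Z_\omega).$$
The set $\mathcal Z_0$ is the set of zeros of $F$. We use three facts.

- (i) If $z\in\mathcal Z_\omega$, then $z-\frac12w(z)\in\mathcal Z_\omega$. This holds because successive displacements of a nonexpansive mapping do not increase.
- (ii) $\|w(z)\|\le\|F(z)\|$. This follows from monotonicity at $z$ and $Jz$.
- (iii) For $\eta>0$, the mapping $I-\eta F$ is $\sqrt{1+\eta^2}$-Lipschitz.

**Lemma 2.2.** *Let $u=(1-s)x+sx'$ and $\bar f=(1-s)F(x)+sF(x')$, where $0\le s\le1$. Then*
$$\|F(u)-\bar f\|^2\le\Gamma:=\langle F(x)-F(x'),x-x'\rangle .$$

*Proof.* For any $v$, averaging the monotonicity inequalities for $(v,x)$ and $(v,x')$ gives
$$\langle F(v)-\bar f,v-u\rangle+s(1-s)\Gamma\ge0.$$
Take $g=F(u)-\bar f$ and $v=u-g/2$. By the Lipschitz condition, the first term is at most $-\|g\|^2/4$. Since $s(1-s)\le\frac14$, the claim follows. $\square$

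## 3. MAIN RESULTS

Throughout this section we assume:

- (F1) $F$ has a zero within distance $R$ of $u_0$.
- (F2) $F:\mathcal X\to\mathcal X$ is monotone.
- (F3) $F$ is $L$-Lipschitz.

The algorithms are written for $L=1$. In general, all step sizes are divided by $L$.

---

**Algorithm 1** (Random correction block $\mathcal C(n,M)$)

**STEP 0:** Take positive integers $n,M$ with $M^2\le n$, and toss a fair coin.

**STEP 1:** On tails, take $n+M$ short steps and stop.

**STEP 2:** On heads, draw $k\in\{0,\dots,n-1\}$ and $i\in\{0,\dots,M^2-1\}$ uniformly and independently. Take $k$ short steps.

**STEP 3:** Take one step $(\frac12,0)$, and then $i$ steps $(\frac1{2M},0)$.

**STEP 4:** Take one step $\big(\frac1{2M},\frac{M^2n}2\big)$ and stop.

---

The block has at most $2n$ steps. Let $\nu$ be the number of short steps taken in STEP 1 or STEP 2, and put
$$G(n,M)=\frac{Mn+\mathbb E\nu}{8}=\frac{Mn}8+\frac{3n+2M-1}{32}.$$
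Then $Mn/8\le G(n,M)\le Mn$. Below, $C_0\ge1$ is the absolute constant of Lemma 3.2, and $N_0$ is a sufficiently large absolute constant.

---

**Algorithm 2** (Tseng's method with random non-monotone step sizes)

**STEP 0:** If $N<N_0$, take $N$ short steps and stop. Otherwise put $j=0$, $T_0=\lfloor N^{3/4}\rfloor$ and $A_0=T_0/8$. Let $\mathcal S_0$ consist of $T_0$ short steps.

**STEP 1:** Compute
$$M_j=\Big\lceil\frac{32A_j}{T_j}\Big\rceil,\qquad n_j=\Big\lfloor\frac{A_j}{3C_0M_j^6}\Big\rfloor,$$
$$T_{j+1}=2T_j+2n_j,\qquad A_{j+1}=2A_j+G(n_j,M_j).$$

**STEP 2:** If $T_{j+1}\le N$, define
$$\mathcal S_{j+1}=\big(\mathcal S_j,\ \mathcal C(n_j,M_j),\ \mathcal S_j\big),$$
with the three parts drawn independently. Increase $j$ by one and return to STEP 1.

**STEP 3:** Otherwise run (1.1) with $\mathcal S_j$, and add short steps until $N$ steps have been taken.

---

We first examine short steps. Let $x_0,x_1,\dots$ be generated by short steps, with probes $y_l$, and write
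$$f_l=F(x_l),\qquad b_l=F(y_l),\qquad h_l=f_l-b_l.$$
Thus $y_l=x_l-\frac12f_l$ and $x_{l+1}=x_l-\frac12b_l$.

We compare this sequence with a moving reference point. Given $z_0\in\mathcal Z_\omega$, put
$$w_l=w(z_l),\quad m_l=Jz_l,\quad z_{l+1}=z_l-\tfrac12w_l,\quad a_l=\langle b_l-w_l,\,y_l-m_l\rangle .$$
Then $\|w_l\|\le\omega$ by (i), and $a_l\ge0$ by monotonicity.

**Lemma 3.1.** *The following statements hold.*

(a) *We have $\delta_l^2:=\|f_l\|^2-\|f_{l+1}\|^2\ge\frac34\|h_l\|^2$. Taking $\delta_l\ge0$, we have $\|F(u)-b_l\|\le2\delta_l$ for all $u$ in the segment $[x_l,x_{l+1}]$.*

(b) $\|x_{l+1}-z_{l+1}\|^2\le\|x_l-z_l\|^2-a_l-\frac18(\|f_l\|^2-\omega^2)+\frac12\omega\|h_l\|$.

(c) *For $T\ge1$,*
$$d_\omega(x_T)^2+\tfrac T8\|f_T\|^2\le d_\omega(x_0)^2+\big(\tfrac T8+1+\ln T\big)\omega^2.$$

*Proof.* (a) The decrease of the residual is known [4, 6]. Let $\Gamma_l=\langle f_l-f_{l+1},x_l-x_{l+1}\rangle\ge0$. Since $\|f_{l+1}-b_l\|\le\|h_l\|/2$,
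$$\delta_l^2=\|h_l\|^2-\|f_{l+1}-b_l\|^2+4\Gamma_l\ge\tfrac34\|h_l\|^2+4\Gamma_l.$$
Lemma 2.2 now gives $\|F(u)-b_l\|\le\sqrt{\Gamma_l}+\|h_l\|\le2\delta_l$.

(b) We drop the index $l$. From $x-z=(y-m)+\frac12f-\frac14w$ we obtain
$$\|x_+-z_+\|^2=\|x-z\|^2-a-\tfrac14\big[\langle f-w,f\rangle-\langle w,h\rangle-\|h\|^2\big].$$
Here $2\langle f-w,f\rangle\ge\|f\|^2-\omega^2+\|f-w\|^2$. Also $\|h\|\le\frac12(\|f-w\|+\omega)$. Multiplying this by $\|h\|$ and using Young's inequality gives
$$\|h\|^2\le\tfrac14\|f-w\|^2+\omega\|h\|.$$
So the bracket is at least $\frac12(\|f\|^2-\omega^2)-2\omega\|h\|$.

(c) Let $V_l=\|x_l-z_l\|^2+\frac l8(\|f_l\|^2-\omega^2)$. By (a) and (b),
$$V_{l+1}-V_l\le\tfrac12\omega\|h_l\|-\tfrac{3(l+1)}{32}\|h_l\|^2\le\frac{\omega^2}{l+1}.$$
Sum over $l$ and take the infimum over $z_0$. $\square$

The next lemma shows that Algorithm 1 makes the progress of about $Mn$ short steps in at most $2n$ steps. Its main error term is proportional to the decrease of the squared residual during its short steps.

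**Lemma 3.2.** *Run $\mathcal C(n,M)$ from $x$. Let $\hat x$ be the point reached after the first $\nu$ steps, and let $x'$ be the final point. For $\omega\ge0$ put*
$$\varphi=\|F(x)\|,\qquad\psi^2=\mathbb E\|F(\hat x)\|^2,$$
$$Y=C_0M^6n(\varphi^2-\psi^2)+\frac{C_0M^2}{\sqrt n}\big[d_\omega(x)^2+n(\varphi^2+\omega^2)\big].$$
*If $C_0$ is a sufficiently large absolute constant, then*
$$\mathbb E\|x'-\hat x\|^2\le Y,\qquad \mathbb E\,d_\omega(x')^2\le d_\omega(x)^2-G(n,M)(\psi^2-\omega^2)+Y.$$

*Proof.* Fix $z_0\in\mathcal Z_\omega$ and use the deterministic sequences above with $x_0=x$, so that $\hat x=x_\nu$. Put
$$\vartheta^2=\varphi^2+\omega^2,\qquad\Lambda^2=\|x-z_0\|^2+n\vartheta^2.$$
Then $\vartheta\le\Lambda/\sqrt n$. Since $\nu=n+M$ with probability $\frac12$, Lemma 3.1 gives
$$\sum_{l<n+M}\delta_l^2\le2(\varphi^2-\psi^2),\qquad\sum_{l<n+M}\delta_l\le\sqrt{2n}\,\varphi,\qquad\max_{l\le n+M}\|x_l-z_l\|\le C\Lambda.\tag{3.1}$$
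For $k<n$ let $H_k=\sum_{l=k}^{k+M}\delta_l$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{k<n}H_k^2\le CM^2(\varphi^2-\psi^2),\qquad\sum_{k<n}H_k\le CM\sqrt n\,\varphi.\tag{3.2}$$

**Claim 1:** *Fix $k<n$ and let $\eta=1/(2M)$. Define $p_0=y_k$, $p_{i+1}=p_i-\eta F(p_i)$ and $p^{(k)}=p_{M^2}$. Then, for $i\le M^2$,*
$$\|F(p_i)\|\le2\varphi,\qquad\|F(p_i)-f_k\|\le CH_k,\qquad\|p^{(k)}-y_{k+M}\|\le CH_k.\tag{3.3}$$

By (iii), any composition of at most $M^2$ copies of $I-\eta F$ is $e^{1/8}$-Lipschitz. Applying this to $p_0$ and $p_1$ gives $\|F(p_i)\|\le e^{1/8}\|b_k\|\le2\varphi$.

Divide each side of the polygon $x_{k+1},\dots,x_{k+M+1}$ into $M$ equal parts, and call the resulting points $\tilde p_0,\dots,\tilde p_{M^2}$. On the side $[x_l,x_{l+1}]$, Lemma 3.1(a) gives
$$\|\tilde p_{i+1}-(I-\eta F)\tilde p_i\|\le\delta_l/M.$$
Moreover, $\|p_0-\tilde p_0\|=\|h_k\|/2\le\delta_k$. Hence $\|p_i-\tilde p_i\|\le e^{1/8}H_k$. The last two bounds in (3.3) now follow from Lemma 3.1(a) and the Lipschitz condition.

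**Claim 2:** $\mathbb E\|x'-\hat x\|^2\le CM^6n(\varphi^2-\psi^2)+CM^2\varphi^2$.

Write $x'-\hat x=v+\xi$. On tails $v=\xi=0$, and on heads
$$v=p_{i+1}-x_k,\qquad\xi=\tfrac12M^2n\,[F(p_i)-F(p_{i+1})].$$
By (3.3), $\|v\|\le2M\varphi$ and $\|\xi\|\le CM^2nH_k$. Averaging over $k$ and using (3.2) proves the claim.

**Claim 3:** *We have*
$$2\,\mathbb E\langle\xi,x_\nu-z_\nu\rangle\le\frac12\sum_{k<n}a_k-\frac{Mn}8(\psi^2-\omega^2)+\frac{CM^2\Lambda^2}{\sqrt n}.$$

The average of $\xi$ over $i$ telescopes, so
$$2\,\mathbb E\langle\xi,x_\nu-z_\nu\rangle=\frac12\sum_{k<n}\langle b_k-F(p^{(k)}),x_k-z_k\rangle .\tag{3.4}$$
Let $g_l=\langle w_l,y_l-m_l\rangle$. Then $|g_l|\le C\omega\Lambda$ and $\langle b_k,y_k-m_k\rangle=a_k+g_k$. With $p=p^{(k)}$, we decompose
$$\langle F(p),y_k-m_k\rangle=\langle F(p),p-m_{k+M}\rangle+\langle F(p),y_k-p\rangle+\langle F(p),m_{k+M}-m_k\rangle .$$
We bound the three terms from below, using (3.3).

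- By monotonicity, the first is at least $\langle w_{k+M},p-m_{k+M}\rangle\ge g_{k+M}-C\omega H_k$.
- Since $y_k-p=\eta\sum_{i<M^2}F(p_i)$, the second is at least $\frac M2\|f_k\|^2-CM\varphi H_k$.
- Since $m_l-m_{l+1}=(w_l+w_{l+1})/4$, the third is at least $-\frac M2\omega(\|f_k\|+CH_k)$.

We also have $\|f_k\|^2-\omega\|f_k\|\ge\frac12(\|f_k\|^2-\omega^2)$. The vectors $y_k-m_k$ and $x_k-z_k$ differ by at most $\vartheta$, and $\|b_k-F(p)\|\le CH_k$. Therefore
$$\langle b_k-F(p),x_k-z_k\rangle\le a_k+g_k-g_{k+M}-\tfrac M4(\|f_k\|^2-\omega^2)+CM\vartheta H_k.$$
Insert this in (3.4). The terms $g_k-g_{k+M}$ sum to at most $CM\omega\Lambda$. By (3.2), the last terms sum to at most $CM^2\sqrt n\,\vartheta^2$. Finally, $\frac1n\sum_{k<n}\|f_k\|^2\ge\psi^2$, because $\|f_l\|$ is nonincreasing. This proves Claim 3.

To finish, note that
$$\sum_{l<\nu}\|f_l\|^2\ge\nu\|f_\nu\|^2\ge\nu\psi^2-2n(\varphi^2-\|f_\nu\|^2).$$
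Sum Lemma 3.1(b) over $l<\nu$ and take expectations. Since $\nu\ge n$ with probability $\frac12$, we get
$$\mathbb E\|x_\nu-z_\nu\|^2\le\|x-z_0\|^2-\frac12\sum_{k<n}a_k-\frac{\mathbb E\nu}8(\psi^2-\omega^2)+\frac n4(\varphi^2-\psi^2)+\frac{C\Lambda^2}{\sqrt n}.\tag{3.5}$$
Now expand $\|x'-z_\nu\|^2=\|(x_\nu-z_\nu)+(v+\xi)\|^2$. Use (3.5), Claims 2 and 3, and
$$|\langle v,x_\nu-z_\nu\rangle|\le CM\Lambda^2/\sqrt n.$$
The sums of the $a_k$ cancel. Since $z_\nu\in\mathcal Z_\omega$, taking the infimum over $z_0$ gives the second assertion. The first follows from Claim 2. $\square$

**Theorem 3.3.** *Assume (F1)–(F3), and let $N\ge2$. The step sizes of Algorithm 2 are admissible, and they satisfy $N^{-1}\le L\eta_k\le\frac12$ and $0\le L\beta_k\le N$. The last iterate satisfies*
$$\mathbb E\|F(u_N)\|^2\le\frac{CL^2R^2}{N(\ln N)^{1/5}}.$$

*Proof.* For $N<N_0$, use Lemma 3.1(c) with $\omega=0$. Now let $N\ge N_0$.

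For $A>0$ and $\kappa\ge1$, say that a schedule has property $P(A,\kappa)$ if, for every starting point $x$ and every $\omega\ge0$, its final point $x'$ satisfies
$$\mathbb E\big[d_\omega(x')^2+A\|F(x')\|^2\big]\le\kappa\big[d_\omega(x)^2+A\omega^2\big].\tag{3.6}$$
By Lemma 3.1(c), $\mathcal S_0$ has $P(A_0,\kappa_0)$ with $\kappa_0=1+8(1+\ln T_0)/T_0$.

**Claim 1:** *Suppose that $\mathcal S$ has $P(A,\kappa)$, that $M^2\le n$, and that $3C_0M^6n\le A$. Put $G=G(n,M)$ and $\varepsilon=C_0M^2/\sqrt n$. Then $(\mathcal S,\mathcal C(n,M),\mathcal S)$ has $P\big(2A+G,\ \kappa^2(1+6\varepsilon)\big)$.*

Let $X_1,X_2,X_3$ be the points reached after the three parts. Let $\hat X$ be the point $\hat x$ of the middle part. Put
$$\bar\varphi^2=\mathbb E\|F(X_1)\|^2,\quad\bar\psi^2=\mathbb E\|F(\hat X)\|^2,\quad\chi^2=\mathbb E\|F(X_3)\|^2,\quad\Pi=d_\omega(x)^2+A\omega^2.$$
For the first part, (3.6) gives
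$$\mathbb E\,d_\omega(X_1)^2+A\bar\varphi^2\le\kappa\Pi.\tag{3.7}$$
Apply Lemma 3.2 conditionally on $X_1$. By (3.7) and $n\le A$, the expectation of $Y$ is at most
$$\bar Y=\tfrac A3(\bar\varphi^2-\bar\psi^2)+2\kappa\varepsilon\Pi.$$
Thus
$$\mathbb E\|X_2-\hat X\|^2\le\bar Y,\qquad\mathbb E\,d_\omega(X_2)^2\le\mathbb E\,d_\omega(X_1)^2-G(\bar\psi^2-\omega^2)+\bar Y.\tag{3.8}$$

We apply (3.6) to the last part twice, conditionally on the first two parts. The first application uses $\omega$. The second uses $\hat\omega=\|F(\hat X)\|$, for which $\hat X\in\mathcal Z_{\hat\omega}$ by (ii). They give
$$\mathbb E\,d_\omega(X_3)^2+A\chi^2\le\kappa\big[\mathbb E\,d_\omega(X_2)^2+A\omega^2\big],\qquad A\chi^2\le\kappa\big[\bar Y+A\bar\psi^2\big].$$
Multiply the second inequality by $(A+G)/A\le2$ and add it to the first. By (3.8) and (3.7),
$$\begin{aligned}
\mathbb E\,d_\omega(X_3)^2+(2A+G)\chi^2&\le\kappa\big[\mathbb E\,d_\omega(X_1)^2+A\bar\psi^2+3\bar Y+(A+G)\omega^2\big]\\
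&\le\kappa\big[\kappa(1+6\varepsilon)\Pi+(A+G)\omega^2\big].
\end{aligned}$$
This proves Claim 1.

**Claim 2:** *Let $j^*$ be the final index in Algorithm 2. Then $A_{j^*}\ge cN(\ln N)^{1/5}$.*

Put $\rho_j=A_j/T_j$. Since $n_j\le T_j/32$, we have $2T_j\le T_{j+1}\le3T_j$. Hence
$$T_{j^*}>N/3,\qquad j^*\ge c\ln N,\qquad 2^{j^*}\le2N^{1/4}.$$
From $4\rho_jn_j\le G(n_j,M_j)\le M_jn_j$ we obtain
$$\rho_j\Big(1+\frac{n_j}{2T_j}\Big)\le\rho_{j+1}\le\rho_j+1.$$
In particular, $\rho_j\ge\frac18$ and $M_j\le40\rho_j\le C\ln N$ for $j\le j^*$. If $N_0$ is large, then $n_j\ge N^{2/3}\ge M_j^2$, so every block is defined. It also follows that $n_j/T_j\ge c\rho_j^{-5}$. Therefore $\rho_{j+1}^5\ge\rho_j^5+c$, which proves Claim 2.

**Claim 3:** *$\mathcal S_{j^*}$ has $P(A_{j^*},\kappa)$ with $\ln\kappa\le N^{-1/20}$.*

Iterating Claim 1 gives
$$\ln\kappa\le2^{j^*}\Big(\ln\kappa_0+6\max_{j<j^*}\frac{C_0M_j^2}{\sqrt{n_j}}\Big)\le CN^{-1/12}(\ln N)^2,$$
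and this is at most $N^{-1/20}$ when $N_0$ is large.

Now take $\omega=0$ in (3.6) and use Claims 2 and 3. The schedule $\mathcal S_{j^*}$ has at most $T_{j^*}\le N$ steps, and the added short steps do not increase the residual. This proves the rate. The bounds on the step sizes follow from $M_j\le C\ln N$ and $M_j^2n_j\le T_j$. $\square$

**Remark 3.4.** For the best iterate, $N$ need not be known in advance. Concatenate independent schedules $\mathcal S_{j^*}$ for the horizons $2^s\ge N_0$. By Claim 3, the product of their constants $\kappa$ is finite. So (3.6) with $\omega=0$ shows that $\mathbb E\min_{k\le N}\|F(u_k)\|^2$ satisfies the bound of Theorem 3.3 for every $N\ge2$.

## 4. LIMITING EXAMPLES

In this section all step sizes are admissible, and by scaling we take $L=R=1$. The *visited points* are $u_0,y_0,u_1,y_1,\dots$, in this order. The examples are built on separable spaces. They embed in every infinite-dimensional Hilbert space, with the operator acting as zero on the orthogonal complement.

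Each example is an orthogonal sum of slowly rotating components. A long correction may remove the error from one component, but it then excites a component that was previously at rest.

Each component is a copy of the space $\mathcal E=L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. Here $\mu$ is an atom of mass $\frac34$ at $0$ plus one quarter of Lebesgue measure on $[0,1]$. Let $e\equiv1$ and $\gamma_\theta(s)=\exp(-i\theta s)$. These are unit vectors, and
$$\|\gamma_\theta-\gamma_{\theta'}\|^2=\frac12\Big(1-\frac{\sin(\theta-\theta')}{\theta-\theta'}\Big).\tag{4.1}$$
For $q\in\mathbb R$, define a linear functional of norm at most $3$ by
$$\Phi_q(v)=\operatorname{Re}\int_0^1\big(1-\tfrac32s+i\big)\exp(iqs)\,v(s)\,ds.$$

Fix $K\ge25$, to be chosen later, and define the *cost* of step $k$ by $\pi_k=K^2+\eta_k\beta_k$. Admissibility gives $\eta_k^2\le\eta_k+\eta_k\beta_k$, and hence
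$$\eta_k^2\le1+2\eta_k\beta_k.\tag{4.2}$$
For a *frequency* $\lambda>0$, let $\zeta(s)=\sigma+i\lambda s$, where $\sigma$ is either $0$ or $K\lambda^2$.

A *run* applies some consecutive steps to the linear operator $v\mapsto\zeta v$, starting from $ae$ with $a>0$. It may end with the probe of one further step. We denote that step's forward size by $\eta$, and put $\eta=0$ if there is no such probe. The run is *cheap* if
$$\lambda^2\Big(K^2+\eta^2+\sum\pi_k\Big)\le\iota,$$
where the sum is over its complete steps and $\iota$ is the constant of the next lemma. The *phase* of a visited point is $\lambda$ times the sum of the forward step sizes used in the run to reach it.

**Lemma 4.1.** *There are absolute constants $\iota,r,c_1\in(0,\frac1{100})$, with $\sqrt{2\iota}\le r$, such that every cheap run has the following properties.*

(a) *A visited point $v$ of phase $\theta$ satisfies*
$$\|v-a\gamma_\theta\|\le ra,\qquad\langle e,v\rangle\ge a/3,\qquad\|\zeta v\|\ge\lambda a/4.$$

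(b) *Suppose that the run ends with a probe $y$ of phase $\theta$, and that $|q-\theta|\le r$. Then*
$$\Phi_q(y)\ge\Phi_q(v)+c_1\lambda\eta a$$
*for every earlier visited point $v$, and also for $v=0$.*

*Proof.* A step multiplies $v(s)$ by $1-\eta_k\zeta+\eta_k\beta_k\zeta^2$. By (4.2), this factor differs from $\exp(-i\lambda\eta_ks)$ by at most
$$\lambda^2\big(K\eta_k+\tfrac12\eta_k^2+2\eta_k\beta_k\big)\le4\lambda^2\pi_k.$$
The same bound holds for the factor $1-\eta_k\zeta$ of its probe. For the final probe the difference is at most $\lambda^2(K^2+\eta^2)$. Multiplying the factors gives
$$|v(s)-a\gamma_\theta(s)|\le(\exp(4\iota)-1)a\le5\iota a\qquad(0\le s\le1).\tag{4.3}$$
This implies (a), because $\langle e,\gamma_\theta\rangle\ge\frac12$ and $\int s^2\,d\mu=\frac1{12}$.

For (b), let $r_0>0$ be small. Consider a step whose starting point $u_l$ has phase within $2r_0$ of $q$. By (4.3) and $\sigma/\lambda\le\sqrt\iota$,
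$$\begin{aligned}
\Phi_q(y_l)-\Phi_q(u_l)&=\eta_l\lambda a\big(\tfrac12+O(r_0+\sqrt\iota)\big),\\
\Phi_q(u_{l+1})-\Phi_q(y_l)&=\eta_l\beta_l\lambda^2a\big(\tfrac1{24}+O(r_0+\sqrt\iota)\big).
\end{aligned}$$
Fix $r_0$ so that, whenever $\sqrt{2\iota}\le r\le r_0$, the first bracket is at least $\frac14$ and the second is positive. One step changes the phase by at most $\sqrt{2\iota}$. So summing these increments proves (b) for all earlier points of phase greater than $q-r_0$, provided that $c_1\le\frac14$.

For the remaining points, note that $\Phi_q(\gamma_{q-x})=g(x)$, where $g(0)=\frac14$ and
$$g(x)=-\frac{\sin x}{2x}+(1-\cos x)\Big(\frac3{2x^2}-\frac1x\Big).$$
For $x\ge3$ we have $g(x)\le\frac16$. For $0<x\le3$,
$$g(x)-\tfrac14=\int_0^1(\tfrac32s-1)(1-\cos xs)\,ds-\frac{1-\cos x}x\le(1-\cos x)\Big(\frac1{12}-\frac1x\Big)<0.$$
Thus $g\le\frac14-g_0$ on $[r_0,\infty)$ for some $g_0\in(0,\frac14)$. By (4.3), the remaining points and $v=0$ satisfy $\Phi_q(v)\le a(\frac14-g_0+Cr)$. On the other hand, $\Phi_q(y)\ge a(\frac14-Cr)$. Since $\lambda\eta\le1$, it suffices to choose $r$, and then $\iota$ and $c_1$, small enough. $\square$

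The next lemma describes how a correction excites a new component.

**Lemma 4.2.** *Suppose that one component of an operator is*
$$\zeta v-\tfrac14\big(W-\langle e,v\rangle\big)_+\,e,\tag{4.4}$$
*where $v\in\mathcal E$ is the corresponding component of the argument, and $W$ is a function of the other components with values in $[0,h]$, $h>0$. Suppose that $v=0$ initially, that $W=0$ at all points visited before $y_k$, that $W(y_k)\ge h/2$, and that $\beta_k\ge24$.*

*Then $v=ae$ at $u_{k+1}$, where $a=\beta_kW(y_k)/4$. From then on, $v$ follows the run from $ae$ and the second term of (4.4) vanishes, as long as that run is cheap.*

*Proof.* The component stays zero up to and including $y_k$, so (1.1) gives the formula for $a$. In particular, $a\ge3h$. By induction over the subsequent visited points, Lemma 4.1(a) gives $\langle e,v\rangle\ge a/3\ge W$. $\square$

We also need to know how (4.4) affects monotonicity. Let $\Delta$ denote the difference between the values at two points, and put $V=(W-\langle e,v\rangle)_+$. Then $\Delta V\,(\Delta W-\langle e,\Delta v\rangle)\ge(\Delta V)^2$, and so
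$$-\Delta V\,\langle e,\Delta v\rangle\ge(\Delta V)^2-\Delta V\,\Delta W\ge-\tfrac14(\Delta W)^2.\tag{4.5}$$

It remains to select the steps at which a new component is excited.

**Lemma 4.3.** *Given at most $N$ steps, one can mark steps $k_1<\dots<k_t$, with $t\ge0$, and choose powers of two $\lambda_1,\dots,\lambda_{t+1}$ with the following properties.*

(a) *For $j\le t$, the steps after the previous mark (or from the start) and before $k_j$, followed by the probe of step $k_j$, form a cheap run for $\lambda_j$. The steps after the last mark (all steps, if $t=0$) form a cheap run for $\lambda_{t+1}$.*

(b) *We have $\lambda_{t+1}^{-2}\le CNK^2$. For $j\le t$, we have $\beta_{k_j}\ge24$ and $\lambda_j^{-2}\le C(NK^2+\eta_{k_j}^2)$.*

(c) *Either one of the following inequalities, specified in advance, holds:*
$$\prod_{j\le t}\lambda_j\eta_{k_j}\beta_{k_j}\ge(cK)^t,\qquad\qquad\prod_{j\le t}\lambda_j^2\eta_{k_j}\beta_{k_j}\ge\Big(\frac c{\ln(2N)}\Big)^t.$$

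*Proof.* In all cases choose $\lambda_{t+1}$ so that $\iota/4<5NK^2\lambda_{t+1}^2\le\iota$. If $\sum\pi_k\le4NK^2$, mark nothing.

Otherwise put
$$n(D)=\#\{k:\pi_k>D\},\qquad S(D)=\sum_k\min\{\pi_k,D\}=\int_0^Dn(x)\,dx.$$
We have $S(2K^2)\le2NK^2$ and $S(4NK^2)\ge4NK^2$. So there is $D_1\le4NK^2$ with
$$S(D_1)=4NK^2,\qquad\int_{2K^2}^{D_1}n(D)\,dD\ge2NK^2.$$
Compare this integral with the integrals of $D^{-2}$ and $D^{-1}$. This shows that we can choose $D\in[2K^2,D_1]$ to satisfy either one of
$$D^2n(D)\ge4NK^4,\qquad Dn(D)\ge\frac{2NK^2}{\ln(2N)}.\tag{4.6}$$

Mark the $t=n(D)$ steps of cost greater than $D$. A marked step has $\eta_k\beta_k\ge D/2\ge K^2$. Hence $\beta_k\ge K-1\ge24$ and $\eta_k^2\le3\eta_k\beta_k$.

Let $S_j$ be $D$ plus the total cost of the complete steps in the $j$th run. Then $\sum_{j\le t}S_j\le S(D)\le4NK^2$. Choose $\lambda_j$ so that
$$\iota/4<\lambda_j^2(S_j+\eta_{k_j}^2)\le\iota.$$
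Then (a) and (b) hold, and
$$\lambda_j^2\eta_{k_j}\beta_{k_j}\ge\frac{\iota/4}{2S_j/D+3}\ge\frac{\iota D}{20S_j}.$$
By the arithmetic-geometric mean inequality,
$$\prod_{j\le t}\lambda_j^2\eta_{k_j}\beta_{k_j}\ge\Big(\frac{\iota Dt}{80NK^2}\Big)^t.$$
The second choice in (4.6) gives the second inequality in (c). For the first, multiply by $\prod\eta_{k_j}\beta_{k_j}\ge(D/2)^t$, use the first choice in (4.6), and take square roots. $\square$

**Theorem 4.4.** *Let $\mathcal X$ be infinite-dimensional. For every fixed list of $N$ admissible steps, there are $F$ and $u_0$ satisfying (F1)–(F3) such that*
$$\|F(u_N)\|\ge\frac{cLR}{\sqrt N}.$$

*Proof.* Take $\sigma=0$, and apply Lemma 4.3 with the first inequality in (c). Let $\zeta_j(s)=i\lambda_js$ and $a_1=1$.

For $j=1,\dots,t$ in turn, consider the $j$th run, started from $a_je$. Let $q_j$ be the phase of its final probe. Let $\ell_j$ be the maximum of $0$ and the values of $\Phi_{q_j}$ at its earlier points. Define
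$$h_j=\tfrac13c_1\lambda_j\eta_{k_j}a_j,\qquad W_j(v)=\min\big\{h_j,\tfrac13(\Phi_{q_j}(v)-\ell_j)_+\big\},\qquad a_{j+1}=\tfrac14\beta_{k_j}h_j.$$
By Lemma 4.1(b), $W_j$ equals $h_j$ at the final probe. It vanishes at the earlier points and at $0$.

Write $\Phi_{q_j}=3\langle g_j,\cdot\rangle$, where $\|g_j\|\le1$. On $\mathcal E^{t+1}$ define
$$F(u)_j=\zeta_jv_j+\tfrac14W_j(v_j)g_j-\tfrac14\big(W_{j-1}(v_{j-1})-\langle e,v_j\rangle\big)_+e,\qquad u=(v_1,\dots,v_{t+1}).$$
The second term is omitted for $j=t+1$, and the third for $j=1$.

The three terms define operators with Lipschitz constants at most $\frac14$, $\frac14$ and $\frac12$. The first is skew. Each $W_j$ is a nondecreasing $1$-Lipschitz function of $\langle g_j,v_j\rangle$, so $\Delta W_j\langle g_j,\Delta v_j\rangle\ge(\Delta W_j)^2$. Together with (4.5), this shows that $F$ is monotone. Also $F(0)=0$.

Start from $u_0=(e,0,\dots,0)$. By induction on $j$ and Lemma 4.2, component $j$ follows the $j$th run. Its second term does not interfere, because it vanishes at all points before the final probe of that run.

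If $K$ is a large absolute constant, Lemma 4.3(c) gives $a_{t+1}\ge(cK)^t\ge1$. By Lemmas 4.1(a) and 4.3(b),
$$\|F(u_N)\|\ge\tfrac14\lambda_{t+1}a_{t+1}\ge c/\sqrt N.\qquad\square$$

**Theorem 4.5.** *Let $\mathcal X$ be infinite-dimensional, and let $2\le N\le B$. There are $F$ and $u_0$ satisfying (F1)–(F3) such that*
$$\min_{0\le k\le N}\|F(u_k)\|\ge\frac{cLR}{\sqrt N\,(\ln B)^5}$$
*simultaneously for all admissible step sizes with $B^{-1}\le L\eta_k\le B$.*

*Proof.* Let $m=\lceil3\log_2B\rceil$ and $K=C_1m^4$, where $C_1$ is a large absolute constant. Enlarging $B$ only enlarges the class of step sizes. So we may assume that $B$ exceeds any given absolute constant, and in particular that $K\le B$. Put
$$\mathcal D=\{2^{-1},\dots,2^{-m}\},\qquad\mathcal F=\{\lambda\in\mathcal D:K\lambda\le\tfrac1{10}\}.$$

We build a countable forest whose nodes carry frequencies. There is one root for each $\lambda\in\mathcal F$. A node of frequency $\lambda$ has one child for each tuple
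$$(\alpha,q,\ell,p,\lambda')\in(1+r)^{\mathbb Z}\times r\mathbb Z\times\mathcal D\times\mathbb Z\times\mathcal F.$$
That child has frequency $\lambda'$. We associate with it the following function of its parent's component $v$:
$$W(v)=\tau_\lambda\min\Big\{\big(5r\alpha-\|v-\alpha\gamma_q\|\big)_+,\ \big(\alpha\ell-|\Phi_q(v)-p\alpha\ell|\big)_+\Big\},\qquad\tau_\lambda=\frac{c_2\sqrt K\,\lambda}m.$$
Here $c_2>0$ is a small absolute constant.

The space is the orthogonal sum of one copy of $\mathcal E$ for each node. At a node of frequency $\lambda$ we take $\sigma=K\lambda^2$. The component of $F$ is $\zeta v$ at a root, and it is (4.4) at every other node. The point $u_0$ has component $|\mathcal F|^{-1/2}e$ at each root and zero elsewhere, so $\|u_0\|=1$.

**Claim 1:** *$F$ is well defined, monotone and $1$-Lipschitz, and $F(0)=0$.*

Fix a node and $v\in\mathcal E$. If a child has $W(v)>0$, then $|\,\|v\|-\alpha|<5r\alpha$. This leaves at most $C$ values of $\alpha$. For each of them, (4.1) leaves at most $C$ values of $q$. For each $(\alpha,q,\ell)$ there are at most two values of $p$. So at most $Cm^2$ children have $W(v)>0$, and none does if $v=0$.

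Each $W$ is $3\tau_\lambda$-Lipschitz. Hence, if $c_2$ is small,
$$\sum_{\text{children}}(\Delta W)^2\le Cm^2\tau_\lambda^2\|\Delta v\|^2\le\sigma\|\Delta v\|^2.\tag{4.7}$$
The linear part of this node contributes $\sigma\|\Delta v\|^2$ to $\langle\Delta F,\Delta u\rangle$. So (4.5) and (4.7) give monotonicity. The linear part of $F$ has norm at most $\frac14$. By (4.7), the remaining part is $\frac12$-Lipschitz. Since it vanishes at $0$, its values are square summable. This proves Claim 1.

Now fix admissible step sizes in the stated range, and fix $n\le N$. Apply Lemma 4.3 to the first $n$ steps, with the second inequality in (c). Parts (a) and (b) of that lemma give $K\lambda_j\le\sqrt\iota$ and $\lambda_j\ge cB^{-3/2}$. Therefore every $\lambda_j$ belongs to $\mathcal F$.

**Claim 2:** *Let $j\le t$. Suppose that a node of frequency $\lambda_j$ is zero before the $j$th run, and then follows that run from $a_je$. Then one of its children has the same property for the $(j+1)$st run, with*
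$$a_{j+1}\ge\frac{c\sqrt K}m\,\lambda_j^2\eta_{k_j}\beta_{k_j}\,a_j.$$

Write $\lambda,\eta,\beta,a$ for $\lambda_j,\eta_{k_j},\beta_{k_j},a_j$. Let $y$ be the final probe of the run, and let $\theta$ be its phase. Choose a child with $\lambda'=\lambda_{j+1}$ and
$$\alpha\le a<(1+r)\alpha,\quad|q-\theta|\le r,\quad\tfrac14c_1\lambda\eta<\ell\le\tfrac12c_1\lambda\eta,\quad|\Phi_q(y)-p\alpha\ell|\le\tfrac12\alpha\ell.$$
Such an $\ell$ exists in $\mathcal D$, because $cB^{-5/2}\le\lambda\eta\le r$.

The function $W$ of this child is at most $h=\tau_\lambda\alpha\ell$ everywhere. By Lemma 4.1(a), $\|y-\alpha\gamma_q\|\le4r\alpha$, so $W(y)\ge h/2$. By Lemma 4.1(b), every earlier value $v$ of the parent's component, including $0$, satisfies
$$\Phi_q(v)\le\Phi_q(y)-2\alpha\ell<p\alpha\ell-\alpha\ell.$$
Hence $W(v)=0$. Lemma 4.2 now applies and gives $a_{j+1}\ge\beta h/8$. This proves Claim 2.

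The root of frequency $\lambda_1$ follows the first run, with $a_1\ge m^{-1/2}$. If $C_1$ is large, Claim 2 and Lemma 4.3(c) give
$$a_{t+1}\ge m^{-1/2}\Big(\frac{c\sqrt K}{m\ln(2N)}\Big)^t\ge m^{-1/2}.$$
By Lemmas 4.1(a) and 4.3(b),
$$\|F(u_n)\|\ge\tfrac14\lambda_{t+1}a_{t+1}\ge\frac c{K\sqrt{Nm}}\ge\frac c{\sqrt N\,(\ln B)^5}.$$
Since $n\le N$ was arbitrary, the proof is complete. $\square$

## 5. CONCLUSION

Random non-monotone step sizes improve the order of convergence of Tseng's method on the whole class of solvable monotone Lipschitz equations, without any other change to the iteration. Among admissible schedules fixed in advance, randomness is necessary for this improvement. Among all admissible rules whose forward steps lie in a polynomial range, the best worst-case order in infinite dimension lies between $N^{-1/2}(\ln N)^{-5}$ and $N^{-1/2}(\ln N)^{-1/10}$. Such rules therefore cannot match the order $N^{-1}$ of anchored methods.

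The improvement is asymptotic, and we do not claim that Algorithm 2 is faster at practical values of $N$. The algorithm needs an upper bound on $L$, and our results concern the residual rather than strong convergence of the iterates. We leave open the exact power of the logarithm, the constrained problem (VIP), and step sizes outside the stated ranges.
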